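\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assume}{Assumption}
\newtheorem{alg}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mcC}{\mathcal{C}}
\newcommand{\mcI}{\mathcal{I}}
\newcommand{\mcR}{\mathcal{R}}
\newcommand{\mcZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}

\title{A Staircase of Limits for Network Embeddings\\ Learned via Subsampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random walk embeddings such as DeepWalk are routinely trained in a dimension $d$ larger than the average degree $\Delta$ of the network. Existing limit theorems for the rank-constrained minimizers need $d\ll\Delta$, and suggest that $d$ only controls how accurately one fixed representation is learned. We show that the dimension selects the representation. On a sparse exchangeable graph with $n$ vertices, if $\Delta^s\ll\min\{d,n\}\ll\Delta^{s+1}$, then the embedding memorizes the pairs sampled at most $s$ steps apart. On typical pairs, its Gram matrix converges to the limit kernel of a different sampling scheme, in which the first $s$ lags of the window have been deleted. This holds at every local minimizer of the cross-entropy risk with a penalty on the squared logits, which is allowed to vanish. For a fixed penalty the thresholds are sharp: there is no limit kernel in mean square when $d\asymp\Delta^t\ll n$ for a lag $t$ in the window. As a consequence, embeddings trained with the regular inner product alternately miss and recover disassortative communities as $d$ grows. We also prove that on any graph, all local minimizers have nearly the same Gram matrix outside a bounded number of dyadic scales of $d$.
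\end{abstract}

\section{Introduction}

Many tasks on networks, such as classifying vertices or predicting missing edges, are solved in two stages. Each vertex is first given a vector in $\R^d$, and a method for vector data is then run on these vectors. For large networks the first stage is often DeepWalk \citep{perozzi} or node2vec \citep{grover}. These methods draw pairs of vertices which occur within a window of $T$ steps on a random walk, and train the vectors to tell such pairs from pairs drawn independently.

\citet{da} gave a limit theory for embeddings of this kind. If the graph is exchangeable, with latent variables $\lambda_i$, the similarity between the vectors of $i$ and $j$ converges to $K(\lambda_i,\lambda_j)$. The kernel $K$ depends on the graphon and the sampling scheme, but not on $d$. Their bounds vanish when $d^3\ll\Delta$, where $\Delta$ is the order of the average degree, and later work reaches $d\ll\Delta$ \citep{davison,dmw}. In applications the inequality usually goes the other way. For instance, the real data experiments of \citet{da} use $d=128$ on networks with average degrees of about $39$ and $65$. The embedding then has more parameters than the graph has edges.

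This paper describes what is learned beyond that point. It makes three contributions.
\begin{enumerate}[label=\alph*)]
\item We show that a window of length $T$ has $T+1$ limit kernels $K_0,\dots,K_T$, and that the dimension chooses among them. The kernel $K_s$ is obtained by deleting the lags $1,\dots,s$ from the population risk. It is the limit at every local minimizer when $\Delta^s\ll\min\{d,n\}\ll\Delta^{s+1}$ (Theorem~\ref{thm:main}). At the boundaries between these plateaus there is no limit kernel (Theorem~\ref{thm:critical}).
\item We show that overfitting can restore information which the loss function discards. With the regular inner product, the limit for a disassortative two-block model is zero in low dimension. It reveals the blocks when $\Delta\ll d\ll\Delta^2$, is zero again when $\Delta^2\ll d\ll\Delta^3$, and alternates until the window is used up (Theorem~\ref{thm:sbm}).
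\item We show that plateaus occur for every graph and sampling scheme. Outside a number of dyadic scales of $d$ which does not depend on the graph, all local minimizers have nearly the same Gram matrix (Theorem~\ref{thm:any}).
\end{enumerate}
These results concern the cross-entropy risk with a small penalty on the squared logits. The penalty takes the place of the bounds on embedding vectors or logits used in earlier work. Theorem~\ref{thm:raw} shows that the change of limit also occurs with no penalty.

\subsection{Motivation}

Let $\omega_i\in\R^d$ be the vector of vertex $i$, and let $X_{ij}=B(\omega_i,\omega_j)$ for a bilinear form $B$. We call $X$ the Gram matrix and its entries the logits. Put
\[
\sigma(y)=(1+e^{-y})^{-1},\qquad \ell_1(y)=\log(1+e^{-y}),\qquad \ell_0(y)=\log(1+e^{y}).
\]
Training draws a lag $t\le T$ with probability $w_t$, a stationary random walk $(u_0,\dots,u_t)$, and $l$ independent negative samples distributed as a vertex $u'$. The risk being minimized is
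\begin{equation}\label{eq:intro}
\sum_{t=1}^T w_t\,\E\,\ell_1(X_{u_0u_t})+l\,\E\,\ell_0(X_{u_0u'})+\frac{\mu_n}{n^2}\sum_{i,j}X_{ij}^2 ,
\end{equation}
where the expectations are conditional on the graph and $\mu_n\ge0$ is the penalty. We study three questions.
\begin{enumerate}
\item[Q1:] Does the dimension determine which representation is learned, or only the accuracy with which it is learned?
\item[Q2:] What does a long window achieve once there are more parameters than edges?
\item[Q3:] The risk is not convex in the vectors. Do its local minimizers agree with one another?
\end{enumerate}
The first is posed in Section~1.1.1 of \citet{da}, as part of their question on uniqueness of minimizers. Their results support the second alternative in the range which they cover.

\subsection{Overview of results}

We begin with an example. Give the vertices independent uniform labels $\chi_i\in\{-1,1\}$, and join $i$ and $j$ with probability $\rho_n(1+\theta\chi_i\chi_j)/2$. Here $0<|\theta|<1$ and $\Delta=n\rho_n\gg\log n$. The model is assortative if $\theta>0$ and disassortative if $\theta<0$. We consider both the regular inner product and the Krein inner product, which has $d/2$ positive and $d/2$ negative signs. Define
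\[
m_s=\sum_{t=s+1}^T w_t,\qquad \eta_s=\sum_{t=s+1}^T w_t\theta^t,\qquad \eta_s^+=\max\{\eta_s,0\}.
\]

\begin{theorem}\label{thm:sbm}
Let $w_1\ge\dots\ge w_T>0$, $l\ge1$ and $\mu_n=1/\log\Delta$. Suppose that $d\le n$ and $\log d/\log\Delta\to\gamma\in(s,s+1)$ for an integer $0\le s<T$. Almost surely, for every sequence of local minimizers of \eqref{eq:intro} and every $\epsilon>0$, all but $o(n^2)$ of the logits $X_{ij}$ are within $\epsilon$ of
\[
\log\frac{m_s+\eta_s\chi_i\chi_j}{l}\quad\text{(Krein)},\qquad\qquad
\chi_i\chi_j\log\frac{l+m_s+\eta_s^+}{l+m_s-\eta_s^+}\quad\text{(regular)}.
\]
The Krein limit always depends on $\chi_i\chi_j$. If $\theta<0$, the regular limit is zero for even $s$ and non-zero for odd $s$.
\end{theorem}

Several things can be read from this.
\begin{enumerate}[label=\roman*)]
\item The limit is a step function of $\log d/\log\Delta$, with jumps at the integers. This answers Q1.
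\item Whenever the limit depends on $\chi_i\chi_j$, thresholding a typical row of $X$ classifies all but $o(n)$ vertices correctly. With the Krein inner product this is still so for $d$ close to $\Delta^T$, although the graph has only $O(n\Delta)$ edges. Each extra lag extends the usable range of $d$ by a factor $\Delta$. This answers Q2.
\item For $\theta<0$, odd lags pull opposite communities together, which the regular inner product cannot express. Even lags pull each community together, which it can. The sign of $\eta_s$ is set by the shortest lag that has not been memorized.
\item The limit is the same for all local minimizers, which answers Q3.
\end{enumerate}

The thresholds have a short explanation. The sampling weights of lag $t$ equal a kernel plus a noise matrix of normalized operator norm $O(\Delta^{-t/2})$. A matrix of rank $d$ with bounded mean square has normalized nuclear norm $O(\sqrt d)$. It therefore cannot exploit the noise when $d\ll\Delta^t$. When $d\gg\Delta^t$, the noise gives a direction which raises the logits of the lag $t$ pairs and leaves almost all other logits unchanged. Those pairs are then fitted at no cost, and they stop influencing the limit.

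\subsection{Related works}

The closest work is that of \citet{da}, from which we take the population risk, the comparison between regular and Krein inner products, and the use of block averages. Their random walk sampler has window length one. \citet{davison} adds weight decay. \citet{dmw} treat node2vec on block models, with bounded embedding vectors, and obtain a squared error of order $(\max\{d,\log n\}/\Delta)^{1/2}$ for DeepWalk. They also show that the limit for the regular inner product is zero in the disassortative case. These results concern global minimizers and lie on our first plateau, $s=0$.

At the other extreme, \citet{levy} and \citet{qiu} find the minimizer in closed form when $d\ge n$. \citet{zhangtang} and \citet{barot} study a truncated singular value decomposition of that matrix. They require windows long enough that $\Delta^t\gg n$, and exclude the shortest lags by hand. In our results the exclusion is carried out by the optimization. \citet{lin} study convex relaxations of random walk embeddings. \citet{chanpuriya} show that a graph has an exact logistic embedding in dimension proportional to its maximum degree, which is a form of memorization at lag one. The effect of dimension has also been studied for low-rank network models \citep{taing}, and in relation to the stability of node embeddings \citep{schumacher}. We know of no earlier result in which the limit kernel changes at the powers of the degree.

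Several tools come from elsewhere. Lemma~\ref{lem:stable} tests the Hessian of a factorization in the style of \citet{burer} against a Gaussian sketch of a competitor. This device is taken from the work of \citet{montanari} and \citet{mei} on linear objectives; see \citet{rzhang} for strongly convex objectives. For the relations between rank, nuclear norm and max norm see \citet{srebro}, and for their use with the logistic loss see \citet{davenport}. The fact that counts of paths of length $t$ have spectral noise of order $\Delta^{t/2}$ is central to \citet{massoulie} and \citet{abbe}.

\subsection{Notation and nomenclature}

Let $\pi$ be a positive probability vector on $[n]$ and $\Pi=\mathrm{diag}(\pi)$. It is uniform everywhere except in Section~\ref{sec:any} and Appendix~\ref{app:any}, where it is arbitrary. For $n\times n$ matrices put
\[
\ip XY=\sum_{i,j}\pi_i\pi_jX_{ij}Y_{ij},\qquad \|X\|_p^p=\sum_{i,j}\pi_i\pi_j|X_{ij}|^p,\qquad \|X\|_\infty=\max_{i,j}|X_{ij}|.
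\]
We write $\|X\|_{\op}$ and $\|X\|_*$ for the largest singular value and the sum of the singular values of $\Pi^{1/2}X\Pi^{1/2}$. Then
\begin{equation}\label{eq:norms}
|\ip XY|\le\|X\|_{\op}\|Y\|_*,\qquad \|X\|_*\le\sqrt{\mathrm{rank}(X)}\,\|X\|_2 .
\end{equation}
The ordinary spectral and Frobenius norms are $\|X\|$ and $\|X\|_F$, so that $\|X\|_{\op}=\|X\|/n$ for uniform $\pi$. Scalar functions, scalar shifts and the order $\le$ act on matrices entrywise. The entrywise product is $\circ$ and the positive semidefinite order is $\preceq$.

A kernel is a symmetric measurable function on $[0,1)^2$, and $K^\lambda$ is the matrix $(K(\lambda_i,\lambda_j))_{i,j}$. A \emph{block} function is constant on products of cells of some finite partition of $[0,1)$ into intervals $[x,y)$. We write $a_n\ll b_n$ if $a_n/b_n\to0$. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

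\subsection{Outline of paper}

Section~\ref{sec:framework} sets out the risk and the assumptions. Section~\ref{sec:results} states the main results, and Section~\ref{sec:sampling} gives the decomposition of the sampling weights on which they rest. Section~\ref{sec:discussion} discusses what remains open. All proofs are in the appendices.

\section{Framework of analysis}\label{sec:framework}

Let $U\in\R^{n\times d}$ have rows $\omega_i$. We take $B(\omega,\omega')=\omega^\top J\omega'$, where $J=I_d$ in the \emph{regular case}, and $J=\mathrm{diag}(I_{d/2},-I_{d/2})$ with $d$ even in the \emph{Krein case}. All results hold in both cases. The risk is
\begin{equation}\label{eq:risk}
\mcR_n(U)=F_n(UJU^\top),\qquad F_n(X)=\ip{P}{\ell_1(X)}+\ip{Q}{\ell_0(X)}+\mu_n\|X\|_2^2 .
\end{equation}
Here $P$ and $Q$ are symmetric and non-negative. The numbers $\pi_i\pi_jP_{ij}$ and $\pi_i\pi_jQ_{ij}$ are the expected counts of $(i,j)$ as a positive and as a negative sample, symmetrized in $i$ and $j$. We fix $\Lambda\ge1$ such that
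\begin{equation}\label{eq:Lambda}
\sum_j\pi_j(P_{ij}+Q_{ij})\le\Lambda\quad\text{for all }i .
\end{equation}
We call $U$ a \emph{stable point} if the gradient of $\mcR_n$ vanishes at $U$ and its Hessian is positive semidefinite there. Every local minimizer is a stable point.

\subsection{Data generating process of the network}

\begin{assume}\label{ass:graph}
The variables $\lambda_1,\lambda_2,\dots$ are independent and uniform on $[0,1)$. Given these, the pairs $i<j\le n$ are edges independently with probabilities $\rho_nW(\lambda_i,\lambda_j)$. Here $\rho_n\le1$ and $\Delta:=n\rho_n\gg\log n$. The kernel $W$ satisfies $0<c\le W\le1$ and is a uniform limit of block kernels.
\end{assume}

This includes stochastic block models and piecewise H\"older graphons which are bounded away from zero. We write $g(x)=\int W(x,y)\,dy$ for the degree function.

\subsection{Assumptions on the loss function and sampling scheme}

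\begin{alg}[Random walk sampling with a window]\label{alg:rw}
Fix positive weights $w_1,\dots,w_T$ summing to one, an integer $l\ge1$ and $\alpha\in[0,1]$.
\begin{enumerate}[label=\roman*)]
\item Draw $u_0$ with probability proportional to its degree, and a lag $t$ with probability $w_t$.
\item Run a simple random walk from $u_0$ for $t$ steps, and report $(u_0,u_t)$ as a positive sample.
\item Draw $l$ independent vertices $u'$ with probabilities proportional to $\deg(u')^\alpha$, and report each $(u_0,u')$ as a negative sample.
\end{enumerate}
\end{alg}

This is the sampler of DeepWalk, and of node2vec with its default walk parameters, started at stationarity and written for a single pair. As in implementations, negative samples are not checked against the edge set. Let $A$ be the adjacency matrix, $D$ the diagonal matrix of degrees and $E_n$ the number of edges. For uniform $\pi$,
\begin{equation}\label{eq:Pt}
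P=\sum_{t=1}^Tw_tP_t,\qquad P_t=\frac{n^2}{2E_n}A(D^{-1}A)^{t-1},\qquad \ip{P_t}{1}=1,
\end{equation}
and \eqref{eq:risk} is the risk \eqref{eq:intro}.

\begin{assume}\label{ass:loss}
The samples come from Algorithm~\ref{alg:rw}, the vector $\pi$ is uniform, and the penalties $\mu_n\in[0,1]$ converge to some $\mu\ge0$.
\end{assume}

\section{Asymptotics of the learned embedding vectors}\label{sec:results}

\subsection{Stable points on an arbitrary graph}\label{sec:any}

In this subsection $P$, $Q$ and $\pi$ are arbitrary. If a scheme draws $l$ negative samples per positive sample, we can take $\pi_i$ proportional to the frequency with which vertex $i$ is sampled, discarding vertices that are never sampled. Then \eqref{eq:Lambda} holds with $\Lambda=1+l$ whatever the graph.

Stable points are the relevant objects because gradient flow converges to them.

\begin{proposition}\label{prop:flow}
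If $\mu_n>0$, then from Lebesgue almost every initial point the gradient flow of $\mcR_n$ converges to a stable point.
\end{proposition}

In the regular case let $\mcC(r)=\{Y\succeq0:\max_iY_{ii}\le r\}$. In the Krein case let $\mcC(r)$ be the set of differences of two such matrices. These sets are compact and convex, and involve no constraint on the rank. Put $\phi(r)=\min_{\mcC(r)}F_n$, and for $\mu_n>0$ let $Y_r$ be the unique minimizer. The next theorem says that dimension $d$ acts like the convex constraint $\mcC(\sqrt d)$.

\begin{theorem}\label{thm:any}
Let $0<\mu_n\le1$ and $M=(\Lambda/\mu_n)^{1/2}$. The Gram matrix $X$ of any stable point in dimension $d$ satisfies, for all $r,R>0$,
\begin{equation}\label{eq:any}
\mu_n\|X-Y_r\|_2^2\le\phi(r)-\phi(R)+\Lambda M\Big(\frac{9r}{\sqrt d}+\frac{2\sqrt d}{R}\Big).
\end{equation}
Consequently, given $\epsilon\in(0,1)$, the following holds for all integers $k\ge0$ with at most $CM^2\epsilon^{-2}\log(2M/\epsilon)$ exceptions, where $C$ is universal. Any two stable points whose dimensions lie in $[2^k,2^{k+1})$ have Gram matrices with $\|X-X'\|_2\le2\epsilon$.
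\end{theorem}

We now locate the transitions, and identify the representation between them, for random walks on exchangeable graphs.

\subsection{The population risks}

Define the kernels
\begin{align*}
p_t(x,y)&=\frac1{\int g}\int\frac{W(x,z_1)W(z_1,z_2)\cdots W(z_{t-1},y)}{g(z_1)\cdots g(z_{t-1})}\,dz_1\cdots dz_{t-1},\\
q(x,y)&=\frac{l\,\{g(x)g(y)^\alpha+g(x)^\alpha g(y)\}}{2\int g\,\int g^\alpha},
\end{align*}
with $p_1=W/\int g$. They are bounded above and away from zero. For $0\le s\le T$ put $f_s=\sum_{t>s}w_tp_t$, so that $f_T=0$, and
\begin{equation}\label{eq:pop}
\mcI_s[K]=\int_{[0,1)^2}\big\{f_s\,\ell_1(K)+q\,\ell_0(K)+\mu K^2\big\},\qquad v_s=\inf_{K\in\mcZ}\mcI_s[K].
\end{equation}
Here $\mcZ$ is the set of all block kernels in the Krein case, and of positive semidefinite block kernels in the regular case. Thus $\mcI_0$ is the usual population risk, and $\mcI_s$ omits the positive samples with lags $1,\dots,s$.

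\begin{proposition}\label{prop:kernel}
There is an almost everywhere unique kernel $K_s$, with values in $[-\infty,\infty]$, such that $\sigma(K^{(m)})\to\sigma(K_s)$ in $L^2$ whenever $K^{(m)}\in\mcZ$ and $\mcI_s[K^{(m)}]\to v_s$. If $\mu>0$, then also $K^{(m)}\to K_s$ in $L^2$. In the Krein case with $\mu=0$,
\[
K_s=\log\frac{\sum_{t>s}w_tp_t}{q}.
\]
\end{proposition}

\begin{definition}\label{def:plateau}
A sequence $X_n$ of $n\times n$ matrices \emph{reaches plateau $s$} if $F_n(X_n)\to v_s$ and the following hold.
\begin{enumerate}[label=\roman*)]
\item \emph{Typical pairs follow $K_s$:}
\[
\frac1{n^2}\sum_{i\ne j}\big\{\sigma(X_{n,ij})-\sigma(K_s(\lambda_i,\lambda_j))\big\}^2\to0 .
\]
When $\mu>0$, the same holds with both occurrences of $\sigma$ removed.
\item \emph{The first $s$ lags are memorized:} $\ip{P_t}{\ell_1(X_n)}\to0$ for every $t\le s$.
\end{enumerate}
A sequence of embeddings reaches plateau $s$ if its Gram matrices do.
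\end{definition}

By ii), the logit of a pair sampled at lag $t\le s$ tends to $+\infty$ in probability.

\subsection{Convergence of the learned embedding vectors}

Our main result is the following. Write $d_*=\min\{d,n\}$.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{ass:graph} and~\ref{ass:loss} hold, and fix $0\le s\le T$. Suppose that $\mu_n>0$ and
\begin{equation}\label{eq:range}
\Delta^s/\mu_n\ll d_*\ll\mu_n\Delta^{s+1}.
\end{equation}
Then almost surely every sequence of stable points reaches plateau $s$.

More generally, allow $\mu_n\ge0$, and in place of \eqref{eq:range} suppose that $M_n^2\Delta^s\ll d_*\ll\Delta^{s+1}/M_n^2$ for some $M_n\ge1$. Then almost surely every sequence of stable points with $\|X_n\|_2=O(M_n)$ reaches plateau $s$.

In both statements the upper bound on $d_*$ is omitted when $s=T$.
\end{theorem}

\begin{remark}
Whenever $\Delta^s\ll d_*\ll\Delta^{s+1}$, condition \eqref{eq:range} holds for all $\mu_n$ tending to zero slowly enough. The limit $K_s$ then does not involve the penalty. On the last plateau, $K_T$ depends on the graphon only through its degree function. If $\Delta^T\gg n$, that plateau is not reached however large $d$ is.
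\end{remark}

For a fixed penalty, \eqref{eq:range} leaves out only the scales $d_*\asymp\Delta^t$. There the embedding is no longer described by the latent variables.

\begin{theorem}\label{thm:critical}
Suppose that Assumptions~\ref{ass:graph} and~\ref{ass:loss} hold with $\mu>0$. Then $v_0>v_1>\dots>v_T$. Suppose also that $d\asymp\Delta^t\ll n$ for some $1\le t\le T$. For every kernel $K\in L^2$, almost surely every sequence of stable points satisfies
\[
\liminf_{n\to\infty}\frac1{n^2}\sum_{i\ne j}\big\{X_{n,ij}-K(\lambda_i,\lambda_j)\big\}^2>0 .
\]
\end{theorem}

Every sequence $1\ll d\ll n$ has a subsequence along which each $d/\Delta^t$ converges in $[0,\infty]$. Theorems~\ref{thm:main} and~\ref{thm:critical} hold along subsequences, so for a fixed penalty they classify all such dimensions.

\subsection{Minimizers of the unpenalized risk}

The change of limit is not caused by the penalty. It also occurs for the box-constrained estimators considered by \citet{da}, and with no constraint at all.

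\begin{theorem}\label{thm:raw}
Suppose that Assumptions~\ref{ass:graph} and~\ref{ass:loss} hold with $\mu_n=0$, and fix $a\in(0,\infty]$. Almost surely the following holds for every sequence $U_n$ which minimizes $\mcR_n$, to within $o(1)$, over the matrices whose entries are at most $a$ in absolute value.
\begin{enumerate}[label=\alph*)]
\item If $a<\infty$ and $1\ll d\ll\Delta^{1/2}$, then $U_n$ reaches plateau $0$.
\item If $1\le s<T$, $\Delta^s\ll d_*$ and $\Delta^{s+1}\gg n\log n$, then $U_n$ reaches plateau $s$.
\end{enumerate}
\end{theorem}

For example, let $\Delta=n^\beta$ with $1/(s+1)<\beta<1/s$, and let $a<\infty$. The same estimator on the same graphs has limit $K_0$ when $d$ grows slowly, and limit $K_s$ as soon as $d\gg n^{s\beta}$.

\section{Asymptotic formulae for random walk sampling}\label{sec:sampling}

\citet{da} assume that the sampling probability of a pair is asymptotically a function of $\lambda_i$, $\lambda_j$ and $A_{ij}$. This fails for a lag $t\ge2$ with $\Delta^t\ll n$, because $P_t$ then vanishes on almost all non-edges and is very large on the rest. We use the following substitute.

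\begin{proposition}\label{prop:sampling}
Under Assumptions~\ref{ass:graph} and~\ref{ass:loss}, the following hold almost surely for all large $n$ and all $t\le T$.
\begin{enumerate}[label=\alph*)]
\item Condition \eqref{eq:Lambda} holds with $\Lambda=C$, and $\|Q-q^\lambda\|_\infty\to0$. There are symmetric matrices $\Xi_t,Z_t$ with
\[
P_t=p_t^\lambda+\Xi_t+Z_t,\qquad\|\Xi_t\|_\infty\to0,\qquad\|Z_t\|_{\op}\le C\Delta^{-t/2}.
\]
\item Every non-zero entry of $P_t$ is at least $cn/\Delta^t$.
\item If $\Delta^t\gg n\log n$, then $P_t\ge(1-o(1))\,p_t^\lambda$.
\end{enumerate}
\end{proposition}

It matters that the two errors in a) are measured in different norms. Bounding $P_t-p_t^\lambda$ in operator norm alone would leave terms of order $\Delta^{-1/2}$ at every lag, and would not separate the thresholds.

\section{Discussion}\label{sec:discussion}

The dimension of a random walk embedding acts as a lower cutoff on its window. The lags which shape the limit are those with $\log d_*/\log\Delta<t\le T$. The dimension, the window length and the sparsity of the network therefore cannot be chosen or interpreted separately.

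Our results have several limitations. With no penalty, Theorem~\ref{thm:main} applies only to stable points whose root mean square logit is controlled, and Theorem~\ref{thm:raw} is unconditional only in the ranges it states. We have not proved that unpenalized minimizers follow every intermediate plateau. The obstacle is that the cross-entropy grows linearly, so it does not control very large logits on a small set of pairs. We also do not describe the embedding when $d\asymp\Delta^t$, and we give no rates of convergence.

The risk \eqref{eq:intro} averages over the sampler, and Proposition~\ref{prop:flow} does not bound the training time. A small fixed corpus of walks, weight decay or early stopping may change which plateau is seen. Biased node2vec walks, separate context vectors and graphs of bounded degree are not covered by our limit theorems.

\appendix

\section{Proof of results in Section~\ref{sec:any}}\label{app:any}

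We first associate a random matrix $V\in\R^{n\times d}$ with each $Y\in\mcC(r)$, and call it the \emph{sketch} of $Y$. Its columns are independent centered Gaussian vectors. In the regular case each has covariance $Y/d$. In the Krein case write $Y=Y^+-Y^-$ as in the definition of $\mcC(r)$. The first $d/2$ columns have covariance $2Y^+/d$ and the others have covariance $2Y^-/d$. In both cases
\begin{equation}\label{eq:sketch}
\E\,VJV^\top=Y,\qquad \E\,V_{ik}^2\le 2r/d .
\end{equation}

\begin{lemma}\label{lem:stable}
Let $0\le\mu_n\le1$, let $U$ be a stable point and let $X=UJU^\top$.
\begin{enumerate}[label=\roman*)]
\item For every $i$ we have $\mu_n\sum_j\pi_jX_{ij}^2\le\Lambda$.
\item For every $Y\in\mcC(r)$ we have $F_n(X)+\mu_n\|X-Y\|_2^2\le F_n(Y)+9\Lambda r\|X\|_*/d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both $\ell_1''$ and $\ell_0''$ equal $\sigma'$. Put
\[
G=P\circ\ell_1'(X)+Q\circ\ell_0'(X)+2\mu_nX,\qquad H=(P+Q)\circ\sigma'(X)+2\mu_n .
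\]
For $V\in\R^{n\times d}$ and $S=VJU^\top+UJV^\top$, Taylor expansion gives
\[
\mcR_n(U+\epsilon V)=\mcR_n(U)+\epsilon\ip GS+\epsilon^2\big\{\ip G{VJV^\top}+\tfrac12\ip H{S\circ S}\big\}+O(\epsilon^3).
\]
At a stable point the linear term vanishes and the quadratic term is non-negative.

\emph{Step 1: The first order condition.} Let $V$ agree with $U$ in row $i$ and vanish elsewhere. This gives $\sum_j\pi_jG_{ij}X_{ij}=0$. As $y\ell_1'(y)\ge-1$ and $y\ell_0'(y)\ge-1$ for all $y$, part i) follows from \eqref{eq:Lambda}. Averaging over $i$ also gives $\ip GX=0$.

\emph{Step 2: The second order condition.} Let $V$ be the sketch of $Y$, and put $\tau(U)=\sum_j\pi_j|\omega_j|^2$. By \eqref{eq:sketch} and the independence of the columns, $\E(VJU^\top)_{ij}^2\le2r|\omega_j|^2/d$. As $\sigma'\le1/4$, we have $\sum_i\pi_iH_{ij}\le\Lambda/4+2\le9\Lambda/4$. Since $H$ is symmetric and non-negative,
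\begin{equation}\label{eq:GY}
-\ip GY\le\tfrac12\E\ip H{S\circ S}\le2\sum_{i,j}\pi_i\pi_jH_{ij}\,\E(VJU^\top)_{ij}^2\le9\Lambda r\,\tau(U)/d .
\end{equation}

\emph{Step 3: Replacing $\tau(U)$ by $\|X\|_*$.} In the regular case these are equal. In the Krein case consider the group of matrices $O$ with $OJO^\top=J$. Right multiplication by $O$ is an invertible linear map which preserves $\mcR_n$. So each $UO$ is a stable point with Gram matrix $X$, and \eqref{eq:GY} holds with $\inf_O\tau(UO)$ in place of $\tau(U)$.

This infimum is attained at a point $\widetilde U=(U_+,U_-)$ in the closure of the orbit. That closure is invariant under the group, and its points have Gram matrix $X$. For any $N\in\R^{d/2\times d/2}$, the group contains the exponential of $\epsilon\big(\begin{smallmatrix}0&N\\N^\top&0\end{smallmatrix}\big)$. Differentiating $\tau$ along this curve at $\widetilde U$ gives $\mathrm{tr}(N^\top U_+^\top\Pi U_-)=0$. Hence $\Pi^{1/2}U_+$ and $\Pi^{1/2}U_-$ have orthogonal ranges. Since $X=U_+U_+^\top-U_-U_-^\top$, it follows that $\tau(\widetilde U)=\|X\|_*$.

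Finally, convexity gives $F_n(Y)\ge F_n(X)+\ip G{Y-X}+\mu_n\|Y-X\|_2^2$, which proves ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
Lemma~\ref{lem:stable}\,i) and \eqref{eq:norms} give $\|X\|_*\le M\sqrt d$. Part ii) then gives
\[
F_n(X)+\mu_n\|X-Y_r\|_2^2\le\phi(r)+9\Lambda Mr/\sqrt d .
\]
By the spectral decomposition of $\Pi^{1/2}X\Pi^{1/2}$, we can write $X=X^+-X^-$ with $X^\pm\succeq0$ and $\sum_i\pi_i(X^+_{ii}+X^-_{ii})=\|X\|_*$. In the regular case $X^-=0$. The indices with $X^+_{ii}+X^-_{ii}>R$ have $\pi$-mass at most $M\sqrt d/R$. Setting their rows and columns to zero produces a matrix in $\mcC(R)$ and does not increase the penalty. By \eqref{eq:Lambda} the affected pairs have total weight at most $2\Lambda M\sqrt d/R$, and the loss of each becomes $\log2\le1$. Hence $\phi(R)\le F_n(X)+2\Lambda M\sqrt d/R$, and \eqref{eq:any} follows.

Now let $m=\lceil\log_2(22M^3/\epsilon^2)\rceil$ and $r_k=2^{k/2-m}$. For $d\in[2^k,2^{k+1})$, apply \eqref{eq:any} with $r=r_k$ and $R=r_{k+4m+1}=2^{(k+1)/2+m}$. This gives
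\[
\|X-Y_{r_k}\|_2^2\le\delta_k+11M^32^{-m}\le\delta_k+\epsilon^2/2,\qquad \delta_k=\{\phi(r_k)-\phi(r_{k+4m+1})\}/\mu_n .
\]
The function $\phi$ is non-increasing and $0\le\phi\le F_n(0)\le\Lambda$. So $\delta_k\ge0$ and $\sum_k\delta_k\le(4m+1)M^2$. At most $2(4m+1)M^2/\epsilon^2$ values of $k$ have $\delta_k>\epsilon^2/2$. For every other $k$, all the Gram matrices in question are within $\epsilon$ of $Y_{r_k}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:flow}]
The flow is $\dot U=-2\Pi G\Pi UJ$. The risk decreases along it, so $X$ stays bounded. In the regular case $\|U\|_F^2=\mathrm{tr}X$. In the Krein case $\dot U_\pm=\mp2\Pi G\Pi U_\pm$, so $U_+^\top U_-$ is constant, while
\[
\|U_+^\top U_+\|_F^2+\|U_-^\top U_-\|_F^2=\|X\|_F^2+2\|U_+^\top U_-\|_F^2 .
\]
In both cases $U$ stays bounded. A bounded gradient trajectory of a real analytic function converges to a critical point \citep{loj}.

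Theorem~2 of \citet{lee} concerns a $C^1$ map with everywhere non-singular differential. It states that the points whose iterates converge to a fixed point at which the differential has an eigenvalue of modulus above one form a null set. The time-one map of the flow is such a map. Its differential at a critical point is $\exp(-\nabla^2\mcR_n)$, which has an eigenvalue above one unless the point is stable.
\end{proof}

\section{Proof of Theorems~\ref{thm:main}, \ref{thm:critical} and \ref{thm:raw}}\label{app:main}

We first construct the limit kernels. We then prove an upper bound and a matching lower bound for the risk, and show that any sequence attaining these bounds reaches the plateau.

By the Glivenko--Cantelli theorem, almost surely the proportion of $\lambda_1,\dots,\lambda_n$ in each interval converges to its length. This has the following consequence.
\begin{quote}
(E) Let $h$ be a uniform limit of block functions of several variables. The average of $h$ as some of its variables range over $\lambda_1,\dots,\lambda_n$ converges to the corresponding integral, uniformly in the other variables.
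\end{quote}
The functions $W$, $1/g$, $g^\alpha$, $p_t$, $q$ and their products are of this kind. We also use the strong law for U-statistics \citep{hoeffding}: $n^{-2}\sum_{i\ne j}h(\lambda_i,\lambda_j)\to\int h$ almost surely for each integrable kernel $h$. It is applied to countably many deterministic $h$. We work on an event of probability one on which these limits and Proposition~\ref{prop:sampling} hold. The remaining arguments are deterministic, and are valid along subsequences.

\subsection{The limit kernels}

Since $\ell_0'=\sigma$ and $0<\sigma'\le1/4$,
\[
\ell_0(x)-\ell_0(z)-\sigma(z)(x-z)=\int_z^x\{\sigma(u)-\sigma(z)\}\,du\ge2\{\sigma(x)-\sigma(z)\}^2 .
\]
Adding this inequality for $x$ and for $y$, with $z=(x+y)/2$, gives
\begin{equation}\label{eq:mid}
\ell_0(x)+\ell_0(y)-2\ell_0\big(\tfrac{x+y}2\big)\ge\{\sigma(x)-\sigma(y)\}^2 .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:kernel}]
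The set $\mcZ$ is convex, $\ell_1$ is convex and $q\ge c$. By \eqref{eq:mid}, for $K,K'\in\mcZ$,
\[
c\|\sigma(K)-\sigma(K')\|_{L^2}^2+\tfrac\mu2\|K-K'\|_{L^2}^2\le\mcI_s[K]+\mcI_s[K']-2v_s .
\]
Thus minimizing sequences are Cauchy in the required senses, and all have the same limit. In the Krein case with $\mu=0$ and $s<T$, the integrand of \eqref{eq:pop} is minimized pointwise by $\log(f_s/q)$, which is a uniform limit of block kernels. For $s=T$ the constants $-m$ form a minimizing sequence, so $K_T=-\infty$.
\end{proof}

\subsection{Upper and lower bounds}

The first lemma shows that $s$ lags can be memorized with a diagonal of order $\Delta^{s/2}$.

\begin{lemma}\label{lem:upper}
Let $0\le s\le T$ and $\Delta^s\ll n$. For every $K\in\mcZ$ and $\delta>0$ there are a constant $C'$ and matrices $Y_n\in\mcC(C'\Delta^{s/2})$ such that
\[
\|Y_n-K^\lambda\|_2\to0,\qquad\limsup_nF_n(Y_n)\le\mcI_s[K]+\delta .
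\]
For $s=0$ one can take $Y_n=K^\lambda$.
\end{lemma}

\begin{proof}
With the constant $C$ of Proposition~\ref{prop:sampling}\,a), define
\[
\Gamma_t=\frac{\Delta^t}{n}Z_t+C\Delta^{t/2}I_n,\qquad 1\le t\le s.
\]
As $\|Z_t\|\le Cn\Delta^{-t/2}$, we have $0\preceq\Gamma_t\preceq2C\Delta^{t/2}I_n$. In particular $\|\Gamma_t\|_2\le2C(\Delta^t/n)^{1/2}\to0$. The entries of $P_t-Z_t$ are bounded, so $\Gamma_t\ge(\Delta^t/n)P_t-o(1)$ uniformly over the entries. By Proposition~\ref{prop:sampling}\,b),
\begin{equation}\label{eq:Gamma}
\Gamma_t\ge-o(1)\ \text{ everywhere},\qquad\Gamma_t\ge c-o(1)\ \text{ on the support of }P_t .
\end{equation}

Fix $L>0$ and put $Y_n=K^\lambda+L\sum_{t\le s}\Gamma_t$. The finite matrix of values of $K$ is a difference of positive semidefinite matrices, and is itself positive semidefinite in the regular case. Hence $Y_n\in\mcC(C'\Delta^{s/2})$ for some $C'$ depending on $K$ and $L$. Also $\|Y_n-K^\lambda\|_2\to0$. Since $Q$ is bounded and $\ell_0$ is Lipschitz, (E) gives
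\[
\ip Q{\ell_0(Y_n)}+\mu_n\|Y_n\|_2^2\to\int\{q\,\ell_0(K)+\mu K^2\}.
\]

The function $\ell_1$ is decreasing and Lipschitz, and $\ip{P_t}1=1$. For $t>s$, \eqref{eq:Gamma} therefore gives
\[
\ip{P_t}{\ell_1(Y_n)}\le\ip{P_t}{\ell_1(K^\lambda)}+o(1)\to\int p_t\,\ell_1(K).
\]
The limit uses Proposition~\ref{prop:sampling}\,a), (E) and \eqref{eq:norms}, since $\ell_1(K^\lambda)$ has bounded rank and bounded entries. For $t\le s$, \eqref{eq:Gamma} gives $\ip{P_t}{\ell_1(Y_n)}\le\ell_1(cL-\sup|K|)+o(1)$. It remains to choose $L$ with $\ell_1(cL-\sup|K|)\le\delta$.
\end{proof}

The second lemma shows that the other lags cannot be overfitted. Put
\[
F_n^{>s}(X)=F_n(X)-\sum_{t\le s}w_t\ip{P_t}{\ell_1(X)} .
\]
Call a sequence of symmetric matrices $X_n$ \emph{$s$-admissible} if they are positive semidefinite in the regular case, and at least one of the following holds:
\begin{equation}\label{eq:adm}
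\|X_n\|_*\ll\Delta^{(s+1)/2},\qquad\Delta^{s+1}\gg n\log n,\qquad s=T .
\end{equation}

\begin{lemma}\label{lem:lower}
If $X_n$ is $s$-admissible, then $\liminf_nF_n^{>s}(X_n)\ge v_s$.
\end{lemma}

\begin{proof}
Write $X=X_n$ and fix a small $\epsilon>0$. Choose a partition into $\kappa$ intervals, and block kernels $\bar f,\bar q$ on it which are uniformly within $\epsilon$ of $f_s,q$. For large $n$ every cell contains some $\lambda_i$. Let $\bar K$ be the block kernel whose values are the averages of $X$ over the corresponding $\kappa^2$ blocks of indices, and put $\bar X=\bar K^\lambda$. Averaging preserves positive semidefiniteness, so $\bar K\in\mcZ$. Suppose first that $s<T$.

\emph{Step 1: Linearizing the positive term.} For large $n$ there is a matrix $P'$ with
\[
0\le P'\le\sum_{t>s}w_tP_t,\qquad P'=\bar f^\lambda+\Xi+Z,\qquad\|\Xi\|_\infty\le2\epsilon,\qquad\|Z\|_{\op}(1+\|X\|_*)\to0 .
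\]
In the first case of \eqref{eq:adm}, take $P'=\sum_{t>s}w_tP_t$ and use Proposition~\ref{prop:sampling}\,a). In the second, take $P'=(1-o(1))f_s^\lambda$ and $Z=0$, using part c).

By convexity, $\ell_1(X)\ge S:=\ell_1(\bar X)+\ell_1'(\bar X)\circ(X-\bar X)$. We have $|\ell_1'|\le1$. Also $\ell_1(y)-y\ell_1'(y)$ is the entropy of a Bernoulli$(\sigma(y))$ variable, so it lies in $[0,1]$. On each block, $S$ is thus an affine function of $X$ with both coefficients in $[-1,1]$. Restricting a matrix to a block does not increase its nuclear norm. Hence
\[
\|S\|_1\le1+\|X\|_1,\qquad\|S\|_*\le\kappa^2(1+\|X\|_*).
\]
As $X-\bar X$ sums to zero on each block, \eqref{eq:norms} gives
\begin{equation}\label{eq:lin}
\sum_{t>s}w_t\ip{P_t}{\ell_1(X)}\ge\ip{P'}S\ge\ip{\bar f^\lambda}{\ell_1(\bar X)}-2\epsilon(1+\|X\|_1)-o(1).
\end{equation}

\emph{Step 2: Absorbing the error.} We have $|y|\le2\ell_0(y)-y$ and $-y\le\ell_1(y)$. Since $\ip1X=\ip1{\bar X}$,
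\[
\|X\|_1\le2\ip1{\ell_0(X)}+\ip1{\ell_1(\bar X)} .
\]
Combining this with \eqref{eq:lin} and $Q\ge\bar q^\lambda-2\epsilon$ yields
\[
F_n^{>s}(X)\ge\ip{\bar f^\lambda-2\epsilon}{\ell_1(\bar X)}+\ip{\bar q^\lambda-6\epsilon}{\ell_0(X)}+\mu_n\|X\|_2^2-2\epsilon-o(1).
\]

\emph{Step 3: Passing to the population risk.} As $f_s,q\ge c$, we have $\bar f-2\epsilon\ge(1-C\epsilon)f_s>0$ and $\bar q-6\epsilon\ge(1-C\epsilon)q>0$, with $C$ free of $\epsilon$. By Jensen's inequality on each block, replacing $X$ by $\bar X$ does not increase the second and third terms. For large $n$, each cell contains a proportion of the $\lambda_i$ which is at least $1-\epsilon$ times its length, and $\mu_n\ge(1-\epsilon)\mu$. Since the losses are non-negative,
\[
F_n^{>s}(X)\ge(1-C\epsilon)\,\mcI_s[\bar K]-2\epsilon-o(1)\ge(1-C\epsilon)v_s-2\epsilon-o(1).
\]
Let $n\to\infty$ and then $\epsilon\to0$. When $s=T$ there is no positive term, and Step~3 applies directly to $\ip{\bar q^\lambda-2\epsilon}{\ell_0(X)}+\mu_n\|X\|_2^2$.
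\end{proof}

\begin{lemma}\label{lem:identify}
Suppose that $\Delta^s\ll n$, that $X_n$ is $s$-admissible, and that $\limsup_nF_n(X_n)\le v_s$. Then $X_n$ reaches plateau $s$.
\end{lemma}

\begin{proof}
As $F_n\ge F_n^{>s}$, Lemma~\ref{lem:lower} shows that $F_n(X_n)$ and $F_n^{>s}(X_n)$ both converge to $v_s$. Their difference tends to zero, which is part ii) of Definition~\ref{def:plateau}.

Fix a deterministic sequence $K^{(m)}\in\mcZ$ with $\mcI_s[K^{(m)}]\le v_s+1/m$. For fixed $m$, let $Y_n$ be given by Lemma~\ref{lem:upper} with $K=K^{(m)}$ and $\delta=1/m$. Since $\|Y_n\|_*=O(\Delta^{s/2})$, the sequence $(X_n+Y_n)/2$ is $s$-admissible. By \eqref{eq:mid} and $Q\ge c$,
\[
c\|\sigma(X_n)-\sigma(Y_n)\|_2^2+\tfrac{\mu_n}2\|X_n-Y_n\|_2^2\le F_n(X_n)+F_n(Y_n)-2F_n\big(\tfrac{X_n+Y_n}2\big).
\]
By Lemma~\ref{lem:lower}, the right side has upper limit at most $2/m$. Moreover $\|Y_n-(K^{(m)})^\lambda\|_2\to0$. Apply the strong law to $h=\{\sigma(K^{(m)})-\sigma(K_s)\}^2$. The triangle inequality then gives
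\[
\limsup_n\Big[\frac1{n^2}\sum_{i\ne j}\{\sigma(X_{n,ij})-\sigma(K_s(\lambda_i,\lambda_j))\}^2\Big]^{1/2}\le\Big(\frac2{cm}\Big)^{1/2}+\|\sigma(K^{(m)})-\sigma(K_s)\|_{L^2}.
\]
The right side tends to zero as $m\to\infty$, by Proposition~\ref{prop:kernel}. If $\mu>0$, the same argument applies to the term $\|X_n-Y_n\|_2^2$, with $h=(K^{(m)}-K_s)^2$.
\end{proof}

\subsection{Convergence of the learned embeddings}

Apply Lemma~\ref{lem:stable}\,ii) to the matrices of Lemma~\ref{lem:upper}, and take the infimum over $K$ and $\delta$. For any sequence of stable points this gives
\begin{equation}\label{eq:key}
\Delta^s\ll n\quad\text{and}\quad\|X_n\|_*\ll d/\Delta^{s/2}\qquad\Longrightarrow\qquad\limsup_nF_n(X_n)\le v_s .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:stable}\,i), the first statement is the case $M_n=\mu_n^{-1/2}$ of the second. For the second, \eqref{eq:norms} gives $\|X_n\|_*=O(M_n\sqrt{d_*})$. The lower bound on $d_*$ implies that $\Delta^s\ll n$ and
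\[
\Delta^{s/2}\|X_n\|_*/d=O\big(M_n\Delta^{s/2}/\sqrt{d_*}\big)\to0,
\]
so \eqref{eq:key} applies. If $s<T$, the upper bound on $d_*$ gives $\|X_n\|_*\ll\Delta^{(s+1)/2}$. So $X_n$ is $s$-admissible in every case, and Lemma~\ref{lem:identify} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:critical}]
Let $1\le t\le T$. As $\mu>0$, a minimizing sequence for $\mcI_{t-1}$ has $L^2$ norms bounded by some $b$. Along it, $p_t\ge c$ and Jensen's inequality give $\mcI_{t-1}[K]\ge\mcI_t[K]+cw_t\ell_1(b)$. Hence $v_{t-1}>v_t$.

Now suppose that the mean squared error in the theorem tends to zero along a subsequence, and restrict to that subsequence. By Lemma~\ref{lem:stable}\,i), $|X_{n,ii}|\le C\sqrt n$ and $\|X_n\|_*\le C\sqrt d$. As $n^{-1}\sum_i|X_{n,ii}|\le\|X_n\|_*$, the diagonal is negligible:
\[
\frac1{n^2}\sum_iX_{n,ii}^2\le C\sqrt{d/n}\to0 .
\]
Take a deterministic sequence of block kernels $K'$ converging to $K$ in $L^2$. For each of them, the strong law gives $\limsup_n\|X_n-(K')^\lambda\|_2\le\|K-K'\|_{L^2}$. If $K'$ has $\kappa$ cells, then \eqref{eq:norms} gives
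\[
\|X_n\|_*\le\sqrt{d+\kappa}\,\|X_n-(K')^\lambda\|_2+O(1).
\]
It follows that $\|X_n\|_*\ll\sqrt d$.

Since $d\asymp\Delta^t$, we have both $\|X_n\|_*\ll d/\Delta^{t/2}$ and $\|X_n\|_*\ll\Delta^{t/2}$. The first and \eqref{eq:key} give $\limsup_nF_n(X_n)\le v_t$. The second makes $X_n$ $(t-1)$-admissible, so Lemma~\ref{lem:lower} gives $\liminf_nF_n(X_n)\ge v_{t-1}$. This contradicts $v_{t-1}>v_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:raw}]
We check the hypotheses of Lemma~\ref{lem:identify}.

For a), we have $\|X_n\|_*\le n^{-1}\sum_i|\omega_i|^2\le a^2d\ll\Delta^{1/2}$, so $X_n$ is $0$-admissible. Each $K\in\mcZ$ has a factorization with finitely many bounded coordinates. Replacing each coordinate by $k^2$ copies scaled by $1/k$ leaves $K$ unchanged. So $K^\lambda$ is a feasible Gram matrix once $d$ is large, and Lemma~\ref{lem:upper} gives $\limsup_nF_n(X_n)\le v_0$.

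For b), admissibility and $\Delta^s\ll n$ hold by assumption. Take $Y_n\in\mcC(r)$ from Lemma~\ref{lem:upper}, where $r=C'\Delta^{s/2}\ll\sqrt d$, and let $V$ be its sketch. By \eqref{eq:sketch}, each entry of $VJV^\top-Y_n$ is a sum of $d$ independent centered terms of variance at most $2(2r/d)^2$. The losses are $1$-Lipschitz, so
\[
\E\,|\mcR_n(V)-F_n(Y_n)|\le\sqrt8\,\Lambda r/\sqrt d\to0 .
\]
If $a<\infty$, the probability that some $|V_{ik}|$ exceeds $a$ is at most $2nd\exp\{-a^2d/(4r)\}$. This tends to zero, because for large $n$ we have $d/r\ge\sqrt d$ and $d\ge\Delta^s\ge\Delta^{(s+1)/2}\ge\sqrt n$. So some feasible $V$ has $\mcR_n(V)\le F_n(Y_n)+o(1)$. As $K$ and $\delta$ were arbitrary, $\limsup_nF_n(X_n)\le v_s$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sbm}}

Let $\chi=1$ on $[0,1/2)$ and $\chi=-1$ on $[1/2,1)$, and put $z(x,y)=\chi(x)\chi(y)$. Then $W=(1+\theta z)/2$ and $g=1/2$. Hence $p_t=1+\theta^tz$, $f_s=m_s+\eta_sz$ and $q=l$. Condition \eqref{eq:range} holds and $\mu=0$, so by Theorem~\ref{thm:main} it suffices to find $K_s$. The Krein formula is given by Proposition~\ref{prop:kernel}.

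In the regular case put $u=\eta_s^+/(l+m_s)$ and $K=z\log\frac{1+u}{1-u}$. Then $K\in\mcZ$ and $\sigma(\pm K)=(1\pm uz)/2$. The derivative of the integrand of $\mcI_s$ at $K$ is
\[
G=l\sigma(K)-f_s\sigma(-K)=\tfrac12(l-m_s+\eta_su)+\tfrac12(\eta_s^+-\eta_s)z .
\]
Both coefficients are non-negative, as $l\ge1\ge m_s$. So $\int GK'\ge0$ for every positive semidefinite $K'$. Moreover $\int GK=0$, because $\int z=0$ and either $u=0$ or $\eta_s^+=\eta_s$. By convexity $K$ minimizes $\mcI_s$ over $\mcZ$, and so $K_s=K$.

If $\theta>0$ then $\eta_s>0$. If $\theta<0$, the terms $w_t\theta^t$ alternate in sign and strictly decrease in absolute value. Hence $\eta_s$ is non-zero and has the sign of $(-1)^{s+1}$.\qed

\section{Proof of results in Section~\ref{sec:sampling}}

Condition on a sequence $(\lambda_i)$ for which (E) holds, and put $\bar A=\rho_nW^\lambda$. This differs from $\E A$ only on the diagonal, where its entries are at most one.

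\emph{Step 1: Concentration.} Theorem~5.2 of \citet{lei} applies to graphs with independent edges of probability at most $\Delta/n$, where $\Delta\ge\log n$. It gives $\|A-\E A\|\le C\sqrt\Delta$ with probability at least $1-n^{-2}$. The same bound then holds for $\|A-\bar A\|$.

For fixed $i$ and bounded deterministic $b_k$, Bernstein's inequality gives
\begin{equation}\label{eq:bern}
\Big|\sum_k(A-\bar A)_{ik}b_k\Big|\le C\sqrt{\Delta\log n}=o(\Delta)
\end{equation}
with probability at least $1-n^{-5}$. We use this for all $i$, with $b_k=1$ and with $b_k=W(\lambda_k,\lambda_j)/g(\lambda_k)$ for each $j$. By the Borel--Cantelli lemma, almost surely all these bounds hold for large $n$. With (E) they give, uniformly in $i$,
\begin{equation}\label{eq:deg}
\deg(i)=(1+o(1))\,\Delta g(\lambda_i),\qquad2E_n=(1+o(1))\,n\Delta\textstyle\int g .
\end{equation}
Now
\[
Q_{ij}=\frac{ln^2\{\deg(i)\deg(j)^\alpha+\deg(i)^\alpha\deg(j)\}}{4E_n\sum_k\deg(k)^\alpha},\qquad\frac1n\sum_j(P_t)_{ij}=\frac{n\deg(i)}{2E_n},
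\]
so the claims about $Q$ and $\Lambda$ follow. By \eqref{eq:Pt} and \eqref{eq:deg}, each walk of length $t$ from $i$ to $j$ contributes at least $cn/\Delta^t$ to $(P_t)_{ij}$. This proves b).

\emph{Step 2: The decomposition.} Put $N_0=D^{-1/2}\bar AD^{-1/2}$ and $N_1=D^{-1/2}(A-\bar A)D^{-1/2}$. Then
\[
P_t=\Psi\big((N_0+N_1)^t\big),\qquad\text{where }\Psi(N)=\frac{n^2}{2E_n}D^{1/2}ND^{1/2}.
\]
By \eqref{eq:deg}, $\|\Psi(N)\|\le Cn\|N\|$ and $\|\Psi(N)\|_\infty\le Cn\|N\|_\infty$. Expand $(N_0+N_1)^t$ into words in $N_0$ and $N_1$. These are of three kinds.

The word $N_1^t$ gives $Z_t:=\Psi(N_1^t)$. As $\|N_1\|\le C\Delta^{-1/2}$, we have $\|Z_t\|_{\op}\le C\Delta^{-t/2}$.

The word $N_0^t$ gives $\frac{n^2}{2E_n}\bar A(D^{-1}\bar A)^{t-1}$. By \eqref{eq:deg}, its $(i,j)$ entry is
\[
\frac{1+o(1)}{n^{t-1}\int g}\sum_{k_1,\dots,k_{t-1}}\frac{W(\lambda_i,\lambda_{k_1})\cdots W(\lambda_{k_{t-1}},\lambda_j)}{g(\lambda_{k_1})\cdots g(\lambda_{k_{t-1}})}.
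\]
By (E) this equals $p_t(\lambda_i,\lambda_j)+o(1)$, uniformly in $i$ and $j$.

Every other word contains $N_1N_0$ or its transpose as a factor. By \eqref{eq:deg},
\[
(N_1N_0)_{ij}=\frac1{n\sqrt{\deg(i)\deg(j)}}\sum_k(A-\bar A)_{ik}\frac{W(\lambda_k,\lambda_j)}{g(\lambda_k)}(1+\epsilon_k),\qquad\max_k|\epsilon_k|\to0 .
\]
The sum is $o(\Delta)$ uniformly, by \eqref{eq:bern} and the bound $\sum_k|A-\bar A|_{ik}=O(\Delta)$. Thus $\|N_1N_0\|_\infty=o(1/n)$. The absolute row and column sums of $N_0$ and $N_1$ are bounded, so multiplying by the other factors preserves this estimate. These words therefore contribute $o(1)$ to each entry of $P_t$, uniformly. This proves a).

\emph{Step 3: The entrywise lower bound.} We use the following inequality of \citet{janson}. Consider a finite indexed family of edge sets in a graph with independent edges. Let $\zeta$ count the members which are present, and let $m=\E\zeta$. Let $\Sigma$ be the sum, over ordered pairs of members which share an edge, of the probability that both are present. Pairs of equal members are included. Then
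\[
\mathbb P\{\zeta\le(1-\epsilon)m\}\le\exp\{-\epsilon^2m^2/(2\Sigma)\}.
\]

Suppose that $\Delta^t\gg n\log n$, which forces $t\ge2$. Fix $\epsilon>0$ and a partition into intervals on each of which $g$ varies by a factor of at most $1+\epsilon$. Fix $i$, $j$ and a sequence of $t-1$ cells. Consider the walks $i,k_1,\dots,k_{t-1},j$ whose interior vertices are distinct, differ from $i$ and $j$, and have latent variables in the given cells.

Unless $t=2$ and $i=j$, each such walk has $t$ distinct edges, and $m\asymp\Delta^t/n$. Suppose that two walks share exactly $h$ edges, with $1\le h<t$. The shared edges form a forest in which each component contains at most one vertex of $\{i,j\}$. So the walks share at least $h$ interior vertices. Such pairs contribute
\[
O(n^{2(t-1)-h}\rho_n^{2t-h})=O(m^2/\Delta^h)
\]
to $\Sigma$. Pairs sharing all $t$ edges contribute at most $2m$. Hence $m^2/\Sigma\ge c\min\{m,\Delta\}\gg\log n$.

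If $t=2$ and $i=j$, the walks are distinct single edges, so $\Sigma=m\asymp\Delta$ and again $m^2/\Sigma\gg\log n$. In every case, the probability that a walk is present is at least $\bar A_{ik_1}\cdots\bar A_{k_{t-1}j}$.

By a union bound and the Borel--Cantelli lemma, almost surely for large $n$ all these counts are at least $1-\epsilon$ times their means. A walk which is present contributes $n^2/\{2E_n\deg(k_1)\cdots\deg(k_{t-1})\}$ to $(P_t)_{ij}$. Sum over the sequences of cells, using \eqref{eq:deg} and (E). The excluded tuples $(k_1,\dots,k_{t-1})$ form a fraction $O(1/n)$ of all tuples. We obtain $P_t\ge(1-C\epsilon)p_t^\lambda$ for large $n$, with $C$ free of $\epsilon$. Letting $\epsilon\to0$ along a sequence proves c).\qed

\end{document}
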